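\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cmll}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ten}{\otimes}
\newcommand{\one}{\mathsf{1}}
\newcommand{\cs}{\mathsf{cs}}
\newcommand{\ai}{\mathsf{ai}{\downarrow}}
\newcommand{\utwo}{\mathsf{u}_2{\downarrow}}

\title{Width against Backtracking in Deep Inference:\\
Unit-Free Multiplicative Structures with Distinct Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Side conditions on the switch rule of deep inference reduce the number of
choices in proof search, but the remaining choices can still be wrong. We
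ask how much a side condition has to see in order to exclude every wrong
choice and remain complete. We consider unit-free multiplicative linear
logic after the pairing of atoms has been fixed, that is, on structures
with pairwise distinct atoms. The width of a rule is the number of
components of one par that it may inspect, whatever their size. We show
that the optimal width for structures with $n$ atoms is
$\Theta(\log\log n)$. Thus no side condition on a bounded number of
components removes backtracking. The upper bound is attained by an explicit
restriction of deep lazy switch. If the interaction condition is imposed as
well, the lower bound still holds and we obtain width $\log n$. We also
show that, for large $k$, the worst-case number of switches that width $k$
leaves to be guessed is $n/2^{2^{\Theta(k)}}$, up to rounding.
\end{abstract}

\section*{Introduction}

Bottom-up proof search involves two kinds of choices. Some are harmless,
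because every alternative leads to a proof if there is one. Others can go
wrong, and force the search to backtrack. In deep inference \cite{Gug07}
for multiplicative linear logic, both kinds arise from the switch rule
\[
\mathsf{s}\;\frac{S([U\parr R]\ten T)}{S[U\parr(R\ten T)]}\;.
\]
Kahramano\u{g}ullar\i{} \cite{Kah14} showed that this rule remains complete
under three restrictions. For unit-free structures they say that $U$ is not
a par (\emph{lazy}), that $R$ is not a copar (\emph{deep}), and that some
atom of $U$ has its dual in $R$ (\emph{interaction}). Together they give
the rule $\mathsf{dlis}$.

Some backtracking is to be expected, since the logic is NP-complete
\cite{Kan91}. Without units, however, the hardness lies entirely in
deciding which atom occurrences are to be paired. Once a pairing has been
fixed, by renaming the atoms so that they are pairwise distinct,
provability can be decided in linear time \cite{Gue99}. One may therefore
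hope for a side condition under which no switch on such a structure is ever
a mistake. The rule $\mathsf{cdlis}$ of \cite[Section~2.4]{Kah14} is a
natural candidate. It adds to $\mathsf{dlis}$ the requirement that no atom
of $U$ has its dual in $T$, and it is proposed there for constructing
proofs by exhaustive application. Yet it permits the step
\begin{equation}\label{eq:cdlis}
\mathsf{cdlis}\;
\frac{[\,([([\bar a\parr c]\ten d)\parr a]\ten b)\parr(\bar c\ten\bar b)\parr\bar d\,]}
     {[\,([\bar a\parr c]\ten d)\parr(a\ten b)\parr(\bar c\ten\bar b)\parr\bar d\,]}\;,
\end{equation}
which has a provable conclusion and an unprovable premise
(Example~\ref{exa:cdlis}). The damage is done by the neighbour
$(\bar c\ten\bar b)$, which the side condition does not see.

This suggests letting the rule look at some neighbours of its redex, and
asking how many are needed. We say that a rule has \emph{width} $k$ if its
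side condition may depend, in any way, on $k$ components of the par in
which it acts, including those of the redex. It is \emph{safe} if it never
leads from a provable structure with distinct atoms to an unprovable one.
For unit-free structures with at most $n$ pairwise distinct atoms, and with
logarithms to base $2$, we prove the following.
\begin{itemize}
\item An explicit restriction of deep lazy switch, of width at most
$7\log\log n+13$, is safe and complete. Its instances can be applied in any
order (Theorem~\ref{thm:upper}).
\item Every safe and complete restriction of switch has width at least
$\frac16\log\log n-O(1)$, even if its side condition is not computable
(Corollary~\ref{cor:width}).
\item For large $k$, the worst-case number of switches in a best proof that
no safe rule of width $k$ can supply is $n/2^{2^{\Theta(k)}}$, up to
rounding (Theorem~\ref{thm:guess}).
\end{itemize}
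The rule in the first item lets $U$ and $R$ communicate through neighbours,
so it need not satisfy the interaction condition. For restrictions of
$\mathsf{dlis}$ itself we only prove that width $\log n$ suffices
(Proposition~\ref{prop:dlis}).

To our knowledge this question has not been considered before. Focusing
\cite{And92,CGS11} organizes the choices in proof search, but still guesses
where to focus and how to divide the context. Sequentialization procedures
for proof nets \cite{Gue99,Ngu20,DLTV26} find a correct step with access to
the whole net. The two certificates of safety that we use come from the
theory of proof nets. They are variants of the subnets of Bellin and van de
Wiele \cite{BW95}, and of the cycles that describe Bellin's kingdom
ordering \cite{Bel97}, which Nguy\~{\^e}n relates to blossoms in matching
theory \cite{Ngu20}. Our contribution is to determine how few components
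suffice to contain such a certificate, and to show that no other
certificate does better by more than a constant factor. The lower bound is
similar in spirit to Tiu's theorem that $\mathsf{BV}$ needs rules of
unbounded depth \cite{Tiu06}.

Section~\ref{sec:prelim} characterizes the switches that destroy
provability. Section~\ref{sec:upper} introduces width and proves the upper
bounds, Section~\ref{sec:lower} proves the lower bound, and
Section~\ref{sec:guess} counts the guesses that remain at a fixed width.

\section{Structures and Switching Paths}\label{sec:prelim}

We use the notation of \cite{Kah14}, restricted to structures without
units.

\begin{defi}
\emph{Structures} are built from \emph{atoms} $a,\bar a,b,\bar b,\dots$ by
\emph{par} $[R\parr T]$ and \emph{copar} $(R\ten T)$, both associative and
commutative. The atoms $a$ and $\bar a$ are \emph{dual}. The \emph{size}
$|P|$ is the number of atom occurrences in $P$. A structure is
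\emph{simple} if no atom occurs in it twice; here $a$ and $\bar a$ count as
different atoms.

We identify a structure with the rooted tree in which par nodes and copar
nodes alternate and have at least two children. A \emph{subtree} of a
structure consists of a node and all its descendants. The immediate
subtrees of a copar are its \emph{factors}, and those of a par are its
\emph{components}. A structure that is not a par is its own only component.
\end{defi}

\begin{defi}
Besides switch, the system $\mathsf{MLSu}$ of \cite{Kah14} has the rules
\[
\ai\;\frac{S\{\one\}}{S[a\parr\bar a]}
\qquad\qquad
\utwo\;\frac{S\{T\}}{S(\one\ten T)}
\]
and a rule for $\bot$, which we do not need. Here $S$ is an arbitrary
context. An \emph{erasure} is a bottom-up step from
$S([a\parr\bar a]\ten T)$ to $S\{T\}$ by these two rules, or from the whole
structure $[a\parr\bar a]$ to $\one$. The \emph{proofs} that we consider
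are sequences of switches and erasures that end in $\one$. A structure is
\emph{provable} if it is provable in $\mathsf{MLSu}$ or, equivalently
\cite{Kah14}, in the sequent calculus for multiplicative linear logic
without mix.
\end{defi}

Switches and erasures preserve simplicity until $\one$ is reached, and do
not increase the size. They decrease the number of \emph{par pairs}, that
is, of pairs of atoms whose nearest common ancestor is a par node.

\begin{defi}
For a simple structure $P$, the graph $G(P)$ is its tree together with an
edge, called a \emph{link}, between any two dual atoms. A \emph{switching}
is a spanning subgraph obtained by deleting all but one child edge of every
par node. Paths and cycles do not repeat vertices. They are called
\emph{switching} if they do not use two child edges of the same par node,
that is, if they lie in some switching. A \emph{loop at $p$} is a cycle
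that uses two child edges of the par node $p$ and of no other par node.
\end{defi}

\begin{thm}[Danos and Regnier \cite{DR89}; Fleury and Retor\'e \cite{FR94}]
\label{thm:DR}
Let $P$ be a simple structure that contains the dual of each of its atoms.
Then $P$ is provable if and only if every switching of $G(P)$ is a tree. It
is provable in the sequent calculus with mix if and only if $G(P)$ has no
switching cycle.
\end{thm}

The theorem is usually stated for binary trees, but it holds for any tree
that denotes $P$, with nodes of any positive arity. Indeed, splitting a
node into two of the same kind, or inserting a unary node, affects neither
the existence of switching cycles nor the difference between the numbers of
vertices and edges of a switching. It also applies to sequents, read as
pars with the root omitted, since a par root is a leaf of every switching.

We use the following consequence of the completeness of focusing.

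\begin{thm}[Andreoli \cite{And92}]\label{thm:split}
Suppose that a provable unit-free sequent has a copar, but no par, among
its members. Then it has a member $(X_1\ten\dots\ten X_j)$, with factors
$X_1,\dots,X_j$, and a partition $\Delta_1,\dots,\Delta_j$ of the other
members, such that every sequent $\vdash X_i,\Delta_i$ is provable. The
parts $\Delta_i$ may be empty.
\end{thm}

We call this a \emph{splitting}, with \emph{premises}
$\vdash X_i,\Delta_i$. In particular, the factors of a provable copar are
provable.

\begin{lem}\label{lem:subtree}
If a provable simple structure $P$ has a proper subtree $Q$ that is
provable, then $P=S(Q\ten T)$ with $S\{T\}$ provable. In particular,
erasures preserve the provability of simple structures.
\end{lem}

\begin{proof}
Since $Q$ contains the duals of its atoms, its parent edge is the only edge
of $G(P)$ that leaves it. This edge must lie in every switching, so the
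parent is a copar node. Every switching remains a tree when $Q$ is removed.
\end{proof}

\begin{lem}\label{lem:factors}
Let $P$ be provable and simple, and let $v$ be a copar node of $P$.
\begin{enumerate}
\item[(i)] Every switching path between two different factors of $v$ passes
through $v$.
\item[(ii)] If $p$ lies in a factor of $v$, then no loop at $p$ uses two
child edges of $v$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Otherwise take a shortest such path that avoids $v$. It meets the two
factors only in its ends, and these are atoms. The tree paths from the ends
to $v$ complete it to a switching cycle.

(ii) One of the two edges would lead to a factor that does not contain $p$.
The arc of the loop that goes from $p$ to the root of this factor and
avoids $v$ would contradict (i).
\end{proof}

In a redex $[U\parr(R\ten T)]$, the vertices of $U$ are those of its
components. The vertices of $R$ and of $T$ are those of the factors of
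$(R\ten T)$ of which they consist.

\begin{prop}\label{prop:fatal}
Let $P=S[U\parr(R\ten T)]$ be provable and simple, and let $v$ be the root
of $(R\ten T)$. Then $S([U\parr R]\ten T)$ is unprovable if and only if
$G(P)$ has a switching path from a vertex of $U$ to a vertex of $T$ that
avoids $v$.
\end{prop}

\begin{proof}
Let $q$ be the parent of $v$. We obtain a graph $G'$ for the premise as
follows. Give $v$ a new child $q'$, which is a par node, and give $q'$ a
new child $r$, which is a copar node. Move the components of $U$ from $q$
to $q'$, and the factors in $R$ from $v$ to $r$. Switchings gain two
vertices and two edges. Hence the premise is unprovable exactly when $G'$
has a switching cycle.

Suppose that there is a path as in the statement, and take a shortest one.
If it passed through $q$, it would use the parent edge of $q$. The part of
the path that begins at $q$ with this edge ends in $U$ or in $T$, and the
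tree path from that end to $q$ would complete it to a switching cycle of
$G(P)$. So the path avoids $q$ and $v$, and it is also a path of $G'$.
There the tree paths from its ends to $v$ complete it to a switching cycle.

Conversely, let $C$ be a switching cycle of $G'$. It uses an edge from $q'$
to a component of $U$. For otherwise, contracting $vq'$ and $q'r$ would
turn it into a switching cycle of $G(P)$, or into two that meet at $v$.
Hence $C$ also uses $q'v$. If it went on from $v$ to $q$, we could replace
the three edges between $U$ and $q$ by one, rename $r$ to $v$, and obtain a
switching cycle of $G(P)$. So it goes on from $v$ into $T$, and the rest of
$C$ is a switching path from $T$ to $U$ that avoids $v$ and $q'$. By
Lemma~\ref{lem:factors}(i) this path cannot reach $R$. It therefore avoids
$r$ and is a path of $G(P)$.
\end{proof}

\begin{exa}\label{exa:cdlis}
The conclusion of \eqref{eq:cdlis} follows, by a par rule and a tensor
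rule, from the provable sequents
$\vdash\bar a,(a\ten b),(\bar b\ten\bar c),c$ and $\vdash d,\bar d$. The
switch has $U=([\bar a\parr c]\ten d)$, $R=a$ and $T=b$. The path from $c$
through $(\bar c\ten\bar b)$ to $b$ shows that the premise is unprovable.
So it matters which instances of $\mathsf{cdlis}$ are chosen.
\end{exa}

\section{Safe Context Management}\label{sec:upper}

\subsection{Rules with a Window}

\begin{defi}
A \emph{guarded switch} is any set of tuples $(U,R,T,W)$ of structures,
where $W$ may be absent. The \emph{instances} of a tuple are the switches
\[
\frac{S[([U\parr R]\ten T)\parr W]}{S[U\parr(R\ten T)\parr W]}
\]
for all contexts $S$. Its \emph{window} is $[U\parr(R\ten T)\parr W]$, and
its \emph{width} is the number of components of the window. The tuple is
\emph{safe} if every instance with a provable simple conclusion has a
provable premise. A guarded switch is safe, or has width at most $k$, if
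this holds for all its tuples.
\end{defi}

\begin{defi}
We write $w(n)$ for the least $k$ such that some safe guarded switch of
width at most $k$, together with erasure, proves every provable simple
structure of size at most $n$.
\end{defi}

\begin{exa}
All the lazy rules of \cite{Kah14}, including $\mathsf{dlis}$ and
$\mathsf{cdlis}$, have width $2$. None of them is safe, by
Example~\ref{exa:cdlis}. The condition that $[U\parr R]$ is provable is
safe, but it has unbounded width, because $U$ can have many components.
\end{exa}

\subsection{Loops and Anchors}

\begin{defi}\label{def:cs}
The rule \emph{certified switch} $\cs_k$ consists of the tuples
$(U,R,T,W)$ of width at most $k$, with a simple window, in which $U$ is not
a par, $R$ is not a copar, and the graph of the window contains one of the
following. Here $u$ and $v$ are the roots of $U$ and of $(R\ten T)$.
\begin{enumerate}
\item[(a)] A loop at a par node of $R$ that passes through $u$.
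\item[(b)] An \emph{anchor}: a set $E$ of vertices that induces a connected
subgraph in every switching, contains a vertex of $R$, contains $u$ or a
child of $u$, and contains neither $v$ nor the root of the window.
\end{enumerate}
\end{defi}

\begin{exa}
In the conclusion of \eqref{eq:cdlis}, consider the switch in the opposite
direction, with $U=(a\ten b)$, $R=[\bar a\parr c]$ and $T=d$. The set
$\{a,\bar a\}$ is an anchor. With $W=(\bar c\ten\bar b)$ there is also a
loop, which visits the atoms $\bar a,a,b,\bar b,\bar c,c$ in this order.
\end{exa}

\begin{prop}\label{prop:safe}
The rule $\cs_k$ is safe for every $k$.
\end{prop}

\begin{proof}
Suppose that an instance has a provable simple conclusion and an unprovable
premise. Take a shortest path as in Proposition~\ref{prop:fatal}, and
extend it along the tree of $U$ so that it starts at $u$. The resulting
switching path $\pi$ avoids $v$ and meets $T$ only in its last vertex. By
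Lemma~\ref{lem:factors}(i) it avoids $R$.

(a) Let $C$ be the loop, at the node $p$ of $R$. It avoids the root of the
window, and hence avoids $v$ by Lemma~\ref{lem:factors}(ii). Let $z$ be the
last vertex of $\pi$ that lies on $C$; then $z\ne p$. If $z$ is a par node,
$C$ uses its parent edge, and we take the arc of $C$ from $p$ to $z$ that
ends with this edge. Otherwise we take either arc. The arc, followed by the
rest of $\pi$, is a switching path from $R$ to $T$ that avoids $v$. This
contradicts Lemma~\ref{lem:factors}(i).

(b) Let $p$ be a vertex of $R$ in the anchor $E$. Continue $\pi$ along the
tree to $v$, and then to $p$. Some switching contains this path. In that
switching $E\cup\{u\}$ is connected, because $u$ is not a par node. So the
switching has a second path from $u$ to $p$, which avoids $v$, and it is
not a tree.
\end{proof}

\subsection{Completeness: A Race between Factors}

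A provable simple structure is \emph{minimal} if none of its proper
subtrees is provable. Every provable simple structure has a minimal
subtree, and a minimal structure is a par.

\begin{rem}\label{rem:atom}
Suppose that an atom $a$ is a component of a minimal structure $Q$. If
$\bar a$ is a component too, then $Q=[a\parr\bar a]$, since switchings are
connected. Otherwise $\bar a$ lies in a factor $R$ of another component.
Then $\{a,\bar a\}$ is an anchor for an instance of $\cs_2$ with $U=a$, and
this instance satisfies the interaction condition.
\end{rem}

It remains to consider a minimal structure $Q$ whose components are all
copars. We call them \emph{items}. In every item we designate two factors
as its \emph{sides}, and we write $x^*$ for the other side of the item with
side $x$.

\begin{defi}
A \emph{descent} in $Q$ starts from the sequent of all items, and repeats
the following step as long as the current sequent contains an item. Replace
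every par member by its components, and take a splitting. If the copar that
is split is an item, pass to the premise of one of its two sides; this side
is \emph{chosen}. Otherwise pass to a premise that contains an item.
\end{defi}

Sizes decrease, so a descent ends. Every member of every sequent in it is
an item or a subtree of a chosen side. The last sequent has the form
$\vdash\ell,\Delta$, where $\ell$ is the last chosen side and $\Delta$
consists of subtrees of sides chosen earlier. By minimality, $\Delta$ is
not empty. We call the set of vertices of this sequent the \emph{end} of
the descent. By Theorem~\ref{thm:DR}, it induces a tree in every switching.
This already gives a safe replacement for $\mathsf{cdlis}$.

\begin{prop}\label{prop:dlis}
Let $n\ge4$. The tuples of $\cs_{\lfloor\log n\rfloor}$ that satisfy the
interaction condition form a safe restriction of $\mathsf{dlis}$. Together
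with erasure, it proves every provable simple structure of size at most
$n$.
\end{prop}

\begin{proof}
All steps preserve provability and decrease the number of par pairs, so it
suffices to find one applicable step. Take a minimal subtree $Q$. By
Remark~\ref{rem:atom} we may assume that its components are copars. Make a
descent that always chooses the side with the smaller premise. Each choice
at least halves the size, so at most $\log n$ sides are chosen. The end of
the descent is connected, so $\ell$ has a link to another chosen side $R$.
Let $U$ be the item of $\ell$, and let the window consist of the items of
all chosen sides. The end of the descent is an anchor.
\end{proof}

To do better we also use loops. The descent will choose the smaller premise
only when its earlier choices give it no reason to prefer either side. This
way of bounding the size of a tree follows the Prover--Delayer game of
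Pudl\'ak and Impagliazzo \cite{PI00}. The main point is the rule for
preferring a side: the two sides collect weight from the earlier free
choices, in chronological order, and the first to reach a threshold wins.
For an integer $h\ge0$ let
\[
N_h=2^{\frac12(3/2)^h}.
\]

\begin{prop}\label{prop:race}
Let $Q$ be a minimal structure whose components are copars. Suppose that no
instance of $\cs_{4h+2}$ has conclusion $Q$. Then every premise of every
splitting of the sequent of its items has size greater than $N_h$.
\end{prop}

\begin{proof}
Fix such a premise $\vdash X,\Delta_0$, and designate the sides so that $X$
is one of them. Say that sides $x$ and $y$ of different items \emph{clash}
if there is a switching path from the root of $x$ to the root of $y$ that
stays within $x$, $y$ and at most one further side. Form a directed graph
on the sides, with an arc $x\to y^*$ whenever $x$ and $y$ clash, and let
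$d$ be the distance in it. This is the implication graph of the constraints
``not both $x$ and $y$''. Since clashing is symmetric,
\begin{equation}\label{eq:skew}
d(x,y)=d(y^*,x^*).
\end{equation}

\emph{Step 1: $d(x,x^*)>2h+1$ for every side $x$.}
Suppose that $x=x_0\to x_1\to\dots\to x_m=x^*$ with $m\le2h+1$. Let $\pi_i$
be a path that witnesses the clash of $x_{i-1}$ with $x_i^*$. For $i<m$,
connect $\pi_i$ to $\pi_{i+1}$ through the root of the item of $x_i$. As
$x_m^*=x$, we get a closed walk in $G(Q)$, which meets at most $2m$ items.
At every inner position this walk uses two different edges, and they are
not both child edges of a par node.

Let $p$ be the first vertex to be repeated. The part of the walk between
its first two occurrences is a cycle $C$, which satisfies the switching
condition except perhaps at $p$. Since $Q$ is provable, $p$ is a par node
and $C$ is a loop at $p$. The node $p$ lies in a side $R$ of some item
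$(R\ten T)$. No $\pi_i$ repeats a vertex, so $C$ contains one of the
connections. That is, it passes through the root of an item $U$ by two
child edges. By Lemma~\ref{lem:factors}(ii), $U$ is not the item
$(R\ten T)$. The items met by $C$ now form a window for $\cs_{2m}$,
contrary to the hypothesis.

\emph{Step 2: every descent chooses three sides that clash pairwise.}
Its end $E$ meets $\ell$ and at least one other chosen side. If it met just
one other side $R$, it would be an anchor in the window formed by the items
of $\ell$ and $R$. So it meets at least three. Fix a switching. In the tree
induced on $E$, grow a connected set, one vertex at a time, until it meets
three sides. For any two of them, take a shortest path between them inside
this set, and extend it along the tree of $Q$ to their roots. This path
witnesses a clash.

\emph{Step 3: weights.}
For sides $b$ and $x$, let $\mu_b(x)=(2/3)^{d(b,x)}$ if $d(b,x)\le h$, and
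let $\mu_b(x)=0$ otherwise. By \eqref{eq:skew} we have
$d(b,b^*)\le d(b,x)+d(b,x^*)$. If $x$ and $y$ clash, we also have
$d(b,b^*)\le d(b,x)+1+d(b,y)$. So Step~1 gives
\begin{equation}\label{eq:disjoint}
\mu_b(x)\,\mu_b(x^*)=0,
\qquad\text{and}\qquad
\mu_b(x)\,\mu_b(y)=0\ \text{ if $x$ and $y$ clash.}
\end{equation}
If $x$ and $z$ clash, then $d(b,z^*)\le d(b,x)+1$, and therefore
$\mu_b(z^*)\ge\frac23\mu_b(x)-(2/3)^{h+1}$. For pairwise clashing $x,y,z$,
at most one of $\mu_b(x)$ and $\mu_b(y)$ is nonzero. Hence
\begin{equation}\label{eq:gain}
\mu_b(z^*)\ \ge\ \tfrac23\bigl(\mu_b(x)+\mu_b(y)\bigr)-(2/3)^{h+1}.
\end{equation}

\emph{Step 4: the race.}
We make a descent, and record some of the chosen sides as \emph{markers}
$b_1,b_2,\dots$. For every side $x$ let $s_t(x)=\sum_{i\le t}\mu_{b_i}(x)$;
this is nondecreasing in $t$. The first step passes to $\vdash X,\Delta_0$,
and $b_1=X$. Suppose that an item with sides $x,x^*$ is split later, when
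there are $r$ markers.
\begin{itemize}
\item If $\max(s_t(x),s_t(x^*))\ge1$ for some $t\le r$, take the least such
$t$. By \eqref{eq:disjoint}, only one of the two sums changes from $t-1$ to
$t$. Choose the side whose sum has reached $1$.
\item Otherwise choose the side with the smaller premise, breaking ties
arbitrarily, and make it the marker $b_{r+1}$. This marker contributes $1$
to the chosen side and, by \eqref{eq:disjoint}, nothing to the other.
\end{itemize}
Let $\rho$ be the final number of markers. In all cases, including the
first step, a chosen side $x$ has a time $t(x)\le\rho$ with
\[
s_{t(x)}(x)\ \ge\ 1\ >\ s_{t(x)}(x^*).
\]
Take three chosen sides $x,y,z$ as in Step~2, named so that $t=t(z)$ is the
largest of their times. Then $s_t(x)\ge1$ and $s_t(y)\ge1$. Summing
\eqref{eq:gain} over $b_1,\dots,b_t$ gives
\[
1\ >\ s_t(z^*)\ \ge\ \tfrac43-\rho\,(2/3)^{h+1},
\]
so $\rho>\frac12(3/2)^h$. Each marker after the first at least halves the
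size of the sequent, and the last sequent has size at least $2$. Hence
$\vdash X,\Delta_0$ has size at least $2^\rho>N_h$.
\end{proof}

\begin{thm}\label{thm:upper}
Let $n\ge2$ and $k=\lfloor7\log\log n+13\rfloor$. From a provable simple
structure of size at most $n$, every maximal sequence of erasures and
instances of $\cs_k$ is a proof. In particular, $w(n)\le7\log\log n+13$.
\end{thm}

\begin{proof}
Let $h=\lceil\log_{3/2}(2\log n)\rceil$. Then $N_h\ge n$. Also
$4h+2\le k$, because $\log_{3/2}2<1.71$. The sequence is finite, since
every step decreases the number of par pairs. By Lemma~\ref{lem:subtree}
and Proposition~\ref{prop:safe}, its last structure is provable. If that
structure were not $\one$, it would have a minimal subtree.
Remark~\ref{rem:atom} or Proposition~\ref{prop:race} would then provide a
further step.
\end{proof}

\section{The Need for Width}\label{sec:lower}

Fix $k\ge2$. We construct a provable simple structure $P_k$ in which every
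switch, seen through $k$ components, could be a mistake. It is obtained by
unfolding a graph of high girth along a decision tree. The tree makes the
structure provable, and the girth keeps small windows from revealing the
order of its nodes. The high-girth augmented trees of \cite{AKRWZ16} are a
related construction. Unlike them, $P_k$ may have short cycles: we only
need its switching paths to map to non-backtracking walks in a graph of
high girth. A walk is \emph{non-backtracking} if no two consecutive edges
are the same.

\subsection{Structures from Graphs of High Girth}

By the theorem of Erd\H{o}s and Sachs \cite{ES63}, there is an $8$-regular
graph of girth greater than $2k$ with $M\le7^{2k+1}$ vertices. Its
bipartite double cover $H$ is $8$-regular, has girth greater than $2k$, and
has two parts of size $M$. We call the vertices of one part
\emph{variables} and those of the other \emph{hubs}.

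Let $H^*$ be obtained by replacing every variable $x$ with two adjacent
\emph{literals} $x^0$ and $x^1$, each of which inherits four edges of $x$.
The inherited edges are the \emph{hub edges}. For a set $A$ of literals,
$N(A)$ is the set of hubs adjacent to it. We call $A$ \emph{dense} if it is
nonempty and $|N(A)|\le|A|$. A set with one literal of each variable is
dense, since there are only $M$ hubs.

The first lemma is a standard fact; we include its proof.

\begin{lem}\label{lem:nb}
Let $K$ be a finite connected graph of minimum degree at least $2$ that is
not a cycle. For any directed edges $e$ and $f$, some non-backtracking walk
begins with $e$ and ends with $f$.
\end{lem}

\begin{proof}
It suffices to treat the case where $f$ is the reverse of $e$. For then
every edge into a vertex can be continued to every edge out of it, and $K$
is connected. Continue $e$ until a vertex is first repeated. If it is not
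the initial vertex, return along the way we came. Otherwise we have a cycle
$C$ through $e$. Follow $C$ to a vertex with an edge outside $C$, leave by
this edge, and continue until we meet $C$ or repeat a vertex. In the latter
case, return to $C$ along the way we came. We have entered $C$ by an edge
outside it, so we may go round it in the opposite direction.
\end{proof}

\begin{lem}\label{lem:walk}
Let $A$ be an inclusion-minimal dense set and let $l\in A$. There is a
non-backtracking walk $z_0h_1z_1\dots h_mz_m$ along hub edges, with
$m=O(M^2)$, such that
\begin{enumerate}
\item[(i)] $z_0=z_m=l$, $h_1\ne h_m$, and $z_i\in A\setminus\{l\}$ for
$0<i<m$;
\item[(ii)] for every $z\in A\setminus\{l\}$ and every hub edge $e$ at $z$,
the walk passes through $z$ at least once by two edges other than $e$.
\end{enumerate}
\end{lem}

\begin{proof}
Clearly $|A|\ge4$. Every nonempty proper subset $B$ of $A$ has
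$|N(B)|\ge|B|+1$. So removing one literal from $A$ does not change $N(A)$,
which means that every hub in $N(A)$ has at least two neighbours in $A$.
Let $A'=A\setminus\{l\}$. The graph formed by the hub edges at $A'$ is
connected, since otherwise $|N(A')|\ge|A'|+2>|A|$. Its hubs of degree $1$
are neighbours of $l$. Delete them to obtain a connected graph $K$. As $H$
has no $4$-cycle, each literal loses at most one edge. So in $K$ the
literals have degree at least $3$ and the hubs have degree at least $2$.

Choose two different hubs $h,h'$ adjacent to $l$, and neighbours $z,z'$ of
them in $A'$. Begin the walk with $l,h,z$ and an edge of $K$ at $z$ other
than $zh$. End it with an edge of $K$ into $z'$ other than $h'z'$, followed
by $z',h',l$. In between, traverse every path hub--literal--hub of $K$ in
some direction. There are at most $6M$ such paths. By Lemma~\ref{lem:nb},
consecutive pieces can be connected inside $K$ without backtracking, and a
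shortest connection uses each of the at most $8M$ directed edges at most
once.
\end{proof}

A \emph{decision tree} is a binary tree whose inner nodes are labelled by
variables, with no label repeated on a branch. The two edges below a node
with label $x$ carry the literals $x^0$ and $x^1$. Consider the decision
trees in which the literals on every branch include a dense set. The tree
that queries all variables is one of them. Take one with the fewest nodes;
it has at most $2^M$ leaves. For every leaf $\lambda$, fix a minimal dense
set $A_\lambda$ of literals on its branch.

The literal of any edge belongs to $A_\lambda$ for some leaf $\lambda$
below that edge. Otherwise we could replace the tree at the upper end of
the edge by the tree at its lower end. In particular, $A_\lambda$ contains
the literal of the edge into $\lambda$.

\begin{defi}
For each leaf $\lambda$, take the walk $z_0h_1z_1\dots h_mz_m$ given by
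Lemma~\ref{lem:walk} for $A_\lambda$ and the literal of the edge into
$\lambda$. With fresh atoms $a_1,\dots,a_m$, the \emph{chain} of $\lambda$
is the sequence
\[
a_1,\quad(\bar a_1\ten a_2),\quad\dots,\quad(\bar a_{m-1}\ten a_m),\quad\bar a_m .
\]
Its members are \emph{beads}, numbered from $0$ to $m$. Bead $i$ is placed
on the edge with literal $z_i$ on the branch of $\lambda$. We say that it
has literal $z_i$, and that it \emph{uses} those of the hub edges $z_ih_i$
and $z_ih_{i+1}$ that are defined. The \emph{bag} of an edge of the
decision tree is the par of the beads placed on it. The \emph{item} of an
inner node is the copar of the bags of the two edges below it. The
structure $P_k$ is the par of all items.
\end{defi}

By Lemma~\ref{lem:walk} and the choice of the decision tree, the bags have
two properties.
\begin{enumerate}
\item[(B1)] The bag of the edge into a leaf consists of the two end beads
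of the chain of that leaf. They use different hub edges.
\item[(B2)] For every bag and every hub edge $e$, some bead in the bag does
not use $e$.
\end{enumerate}
In particular, every bag has at least two beads, so it is a par.

\begin{lem}\label{lem:Pk}
The structure $P_k$ is simple and provable, it admits no erasure, and
$\log\log|P_k|\le6k+O(1)$.
\end{lem}

\begin{proof}
For a node $\nu$ of the decision tree, consider the sequent that consists
of the items at or below $\nu$, and of the beads placed above $\nu$ by the
leaves at or below $\nu$. It is provable, by induction from the leaves. At
a leaf it is a chain, which is proved from axioms by tensor rules. At an
inner node, form the two bags by par rules in the sequents of the two
children, and apply a tensor rule. At the root we obtain $P_k$.

Dual atoms lie in different bags, so no erasure applies. Finally,
$|P_k|=O(M^22^M)$ and $\log M\le(2k+1)\log7$.
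\end{proof}

\subsection{Every Step Can Be Wrong}

Let $\Gamma$ be the par of at most $k$ items of $P_k$. Let $F$ be the
subgraph of $H^*$ induced by the hubs and the literals of the bags of
$\Gamma$. It is a forest. Indeed, contracting the edges $x^0x^1$ would turn
a cycle of $F$ into a closed trail of $H$ through at most $k$ variables,
and this trail would contain a cycle of length at most $2k$.

A switching path in $G(\Gamma)$ can move from one bead to another in two
ways. It can follow a link, or it can make a \emph{crossing} through the
root of an item, from a bead in one bag to a bead in the other. Map the
link between $a_i$ and $\bar a_i$ to the path $z_{i-1}h_iz_i$, and map a
crossing to the edge $x^0x^1$ of its variable. Two consecutive links use
the two different hub edges of a bead, and two crossings cannot be
consecutive. So the image is a non-backtracking walk in a forest, and we
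have the following.
\begin{enumerate}
\item[(F)] If there is a switching path in $G(\Gamma)$ between two
different beads, then their literals are different, and the path maps onto
the unique path of $F$ between these literals.
\end{enumerate}

An atom of $\Gamma$ is \emph{open} if its dual is not in $\Gamma$. A
\emph{strand} is a maximal run of consecutive beads of a chain that lies in
$\Gamma$. The end beads of a chain have the same literal, so by (F) no
chain lies wholly in $\Gamma$. Thus every strand contains an open atom.

We say that two vertices, or two sets of vertices, are \emph{joined} if
there is a switching path between them. We use the following observation.
\begin{enumerate}
\item[(J)] If two disjoint connected sets without par nodes are joined,
then every vertex of one is joined to every vertex of the other.
\end{enumerate}
To see this, take a shortest switching path between the sets, and extend it
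inside them. In particular, if two beads are not joined, then their strands
are different and are not joined.

\begin{lem}\label{lem:complete}
Let $a$ and $b$ be open atoms that are not joined in $G(\Gamma)$. There is
a structure $D$ such that $[\Gamma\parr D]$ is simple and provable, and
$\bar a$ and $\bar b$ are factors of the same copar in $D$.
\end{lem}

\begin{proof}
Consider the partitions of the duals of the open atoms into \emph{blocks},
with $\bar a$ and $\bar b$ in the same block. Read each block as the copar
of its atoms, and let $D$ be the par of the blocks. For the finest such
partition, the graph of $[\Gamma\parr D]$ has no switching cycle. Indeed,
$G(\Gamma)$ has none because $P_k$ is provable, the singleton blocks cannot
lie on one, and a switching cycle through $(\bar a\ten\bar b)$ would join
$a$ and $b$ in $G(\Gamma)$.

Among the partitions that give no switching cycle, take one with the fewest
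blocks. Any two of its blocks are joined, since otherwise they could be
merged. If we delete the par nodes, every atom lies in a connected
component that contains a block, because every strand has an open atom. By
(J), any two atoms of $[\Gamma\parr D]$ are joined.

By Theorem~\ref{thm:DR}, $[\Gamma\parr D]$ has a sequent proof with mix. At
each rule of this proof, a switching path between two atoms of one premise
stays in the graph of that premise. This is because a par rule adds a root
that the path cannot pass, and the two premises of a tensor or mix rule are
connected at most through the new root. So atoms from the two premises of a
mix rule would not be joined in the final graph. Hence the proof does not
use mix.
\end{proof}

\begin{thm}\label{thm:stuck}
Let $\Gamma$ be the par of at most $k$ items of $P_k$, and let $\Gamma'$ be
obtained from it by one bottom-up switch, at any depth. There is a
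structure $D$ such that $[\Gamma\parr D]$ is simple and provable, and
$[\Gamma'\parr D]$ is unprovable.
\end{thm}

\begin{proof}
Let the redex be $[U\parr(R\ten T)]$, and let $v$ be the root of
$(R\ten T)$. By Proposition~\ref{prop:fatal}, it suffices to apply
Lemma~\ref{lem:complete} so as to create a switching path from $U$ to $T$
that avoids $v$. There are two cases.

\emph{Case 1: $(R\ten T)$ is an item.}
Then $R$ and $T$ are its bags, and $U$ contains another item. Let $t$ be
the literal of $T$. In that other item choose a bag $B$ such that the path
of $F$ from its literal to $t$, if there is one, does not begin with an
edge $x^0x^1$. At most one of the two bags fails this condition. If the
path exists and has a first edge $e$, use (B2) to choose a bead $Y$ of $B$
that does not use $e$. Otherwise let $Y$ be any bead of $B$. Let $Z$ be any
bead of $T$.

By (F), $Y$ and $Z$ are not joined. Apply Lemma~\ref{lem:complete} to open
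atoms of their strands. The path from $Y$ along its strand, through $D$,
and along the strand of $Z$ is as required.

\emph{Case 2: $(R\ten T)$ is a bead $X$.}
Then $R$ and $T$ are atoms, and $U$ contains another bead $Y$ of the same
bag. By (F), $X$ and $Y$ are not joined. Let $a$ be an open atom of the
strand of $Y$. Follow the strand of $X$ from $T$, away from $v$. If we
arrive at an open atom $b$, possibly $T$ itself, we apply
Lemma~\ref{lem:complete} to $a$ and $b$ and are done as before.

Otherwise we arrive at an end bead $X'$ of the chain. It lies in the bag
$L$ of the edge into a leaf. Let $Z$ be a bead in the other bag of the item
of $L$. That bag is not on the branch of the leaf, so $Z$ is not in the
chain of $X$. We claim that $Y$ and $Z$ are not joined.

The strand from $X$ to $X'$ maps to a path $\pi$ of hub edges in $F$. The
beads $X$ and $Y$ have the same literal. By (F), a switching path from $Y$
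to $Z$ would therefore map to $\pi$ followed by one edge $x^0x^1$. So it
would follow the strand of $Y$ to a bead that uses the last edge of $\pi$,
and cross from this bead to $Z$. That bead would lie in $L$, so it would be
$X'$ by (B1). Then $X$ and $Y$ would lie on the same strand, which is
impossible. This proves the claim.

Now apply Lemma~\ref{lem:complete} to $a$ and an open atom $b$ of the
strand of $Z$. Go from $Y$ to $a$, through $D$ to $b$, and on to $Z$. Cross
to $X'$, and follow the strand of $X$ to $T$. The three strands are
different, so this is a switching path, and it avoids $v$.
\end{proof}

\begin{cor}\label{cor:width}
No safe tuple of width at most $k$ has an instance with conclusion $P_k$.
Consequently, for $n\ge2$,
\[
\tfrac16\log\log n-O(1)\ \le\ w(n)\ \le\ 7\log\log n+13 .
\]
\end{cor}

\begin{proof}
A window of width at most $k$ in $P_k$ consists of at most $k$ items, or
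lies inside one item. So it lies in some $\Gamma$, and
Theorem~\ref{thm:stuck} gives a context in which the tuple destroys
provability. As $P_k$ admits no erasure either, $w(n)>k$ whenever
$n\ge|P_k|$. The bounds follow from Lemma~\ref{lem:Pk} and
Theorem~\ref{thm:upper}.
\end{proof}

\begin{rem}
Grouping several steps into one rule does not help. A nonempty derivation
inside $\Gamma$ must begin, bottom-up, with a switch. In the context given
by Theorem~\ref{thm:stuck} the premise of this switch is unprovable, and
hence so is the premise of the whole derivation.
\end{rem}

\section{Width and the Number of Guesses}\label{sec:guess}

At a fixed width, some steps have to be taken without a guarantee. The
results above also determine how many.

\begin{defi}
A switch in a proof is a \emph{$k$-guess} if it is not an instance of any
safe tuple of width at most $k$. We write $\gamma_k(n)$ for the least
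number such that every provable simple structure of size at most $n$ has a
proof with at most that many $k$-guesses.
\end{defi}

\begin{thm}\label{thm:guess}
There are constants $c,C>0$ such that, for all sufficiently large $k$ and
all $n\ge2$,
\[
\Bigl\lfloor\frac{n}{2^{2^{Ck}}}\Bigr\rfloor
\ \le\ \gamma_k(n)\ \le\ \frac{n}{2^{2^{ck}}}\;.
\]
\end{thm}

\begin{proof}
For the lower bound, assume $n\ge|P_k|$ and take the copar of
$\lfloor n/|P_k|\rfloor$ copies of $P_k$ with disjoint atoms. No step
involves two copies. By Corollary~\ref{cor:width}, which holds for any
naming of the atoms, the first step in each copy is a $k$-guess. Now apply
Lemma~\ref{lem:Pk}.

For the upper bound, let $h=\lfloor(k-2)/4\rfloor$ and
$f(n)=\max(0,\,2n/N_h-2)$. Note that $f(n)+f(n')\le f(n+n')$. It suffices
to show that every provable simple structure $P$ has a proof with at most
$f(|P|)$ guesses. We use induction on the size, and then on the number of
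par pairs. Placing a derivation in a context creates no new guesses.

If $P$ is not minimal, write $P=S(Q\ten T)$ as in Lemma~\ref{lem:subtree}.
Prove $Q$ in place, and then prove $S\{T\}$. If $P$ admits an erasure or an
instance of $\cs_k$, take that step. Otherwise, by Remark~\ref{rem:atom},
Proposition~\ref{prop:race} applies to $P$. Take a splitting of its items,
with premises $\vdash X_i,\Delta_i$ of sizes $n_i>N_h$ for $1\le i\le j$.
By minimality no $\Delta_i$ is empty, and $j$ switches turn $P$ into
\[
([X_1\parr\Delta_1]\ten\dots\ten[X_j\parr\Delta_j]),
\]
where $\Delta_i$ is read as a par. Prove the factors one after another.
Since $j\ge2$, the number of guesses is at most
\[
j+\sum_{i=1}^j\Bigl(\frac{2n_i}{N_h}-2\Bigr)
=\frac{2|P|}{N_h}-j\ \le\ f(|P|).\qedhere
\]
\end{proof}

\section{Discussion}

The side conditions of \cite{Kah14} depend only on the redex, and refining
the interaction condition further is left there as a topic for future work.
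Our results show where such refinements must stop. Even without units, and
with the pairing of atoms given, every complete restriction of switch of
bounded width can make a wrong move. On the other hand, the structures that
defeat width $k$ are necessarily of size doubly exponential in $k$.

Width measures how many components a rule consults. It does not bound their
size or the cost of finding a suitable window, and we do not claim a faster
algorithm for checking proof nets.

Two questions remain open. For safe and complete restrictions of
$\mathsf{dlis}$, we only know that the optimal width lies between
$\Omega(\log\log n)$ and $\log n$. The gap arises because the loop in
Proposition~\ref{prop:race} may connect $U$ to $R$ through a third
component. The second question is the optimal width in the presence of mix,
and hence in $\mathsf{BV}$. Our proof of the upper bound does not carry
over, because its second step relies on the connectedness of switchings.

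\end{document}
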